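# Four models suffice: the regret of small ensembles (on the ball)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the regret of linear ensemble sampling depends on the number of models $m$ when the action set is the $d$-dimensional unit ball. For $4\le m\le 3d$ and every long enough horizon $n$, the regret is of order $d^{3/2}\sqrt{n/m}$ up to logarithmic factors, provided the updates carry a Gaussian jitter, which may be as small as any inverse polynomial. In particular, four models suffice in every dimension. Without jitter, $2d$ models attain the optimal rate $d\sqrt n$, and the smallest ensemble with sublinear regret has between $d$ and $d+3$ members. None of these ensemble sizes depends on the horizon.

## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) imitates Thompson sampling without sampling from a posterior. It fits $m$ models, each to its own randomly perturbed copy of the data, and in each round acts greedily for one of them, chosen at random. Every model must be stored and trained, so the basic question is how many are needed. Practitioners use around ten, even for models with a great many parameters (Osband et al., 2016).

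Theory asks for far more. In $d$-dimensional linear bandits, Janz, Akhavan and Szepesvári (2026) obtain $\widetilde O(d^{3/2}\sqrt n)$ regret using order $d\log n$ models and inflated perturbations. They also show that on the unit ball, $m\le d/2$ leads to linear regret. This leaves three questions.

1. Must the ensemble grow with the horizon? Janz, Litvak and Szepesvári (2024, Remark 3) note that the known workarounds are unsatisfactory.
2. Can a small ensemble attain the optimal rate $d\sqrt n$?
3. Is an ensemble much smaller than $d$ really unable to explore?

We answer all three on the unit ball. The unmodified algorithm with $m=2d$ has regret $\widetilde O(d\sqrt n)$ after a polynomial burn-in. The failure for $m<d$ turns out to be unstable. If the update in round $t$ is disturbed by Gaussian noise of size $t^{-100}$, say, then four models give $\widetilde O(d^{3/2}\sqrt n)$ regret in every dimension. Between these extremes, we prove matching upper and lower bounds of order $d^{3/2}\sqrt{n/m}$.

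Our starting point is an idea of Abeille, Janz and Pike-Burke (2025). On a curved action set, spread in the parameters becomes spread in the actions, while regret is only quadratic in the parameter error. One can therefore bound regret by proving that the design matrix grows, with no appeal to optimism. Their argument uses a fresh isotropic perturbation in each round, whereas a small ensemble offers only a few stale directions. We show that these directions turn, of their own accord, towards the least explored part of the space.

## 2 Related work

Qin et al. (2022) bound the Bayesian regret of ensemble sampling with $m$ linear in $n$. Janz, Litvak and Szepesvári (2024) prove $\widetilde O(d^{5/2}\sqrt n)$ regret for a symmetrised version with $m$ of order $d\log n$. Lee and Oh (2024) obtain $\widetilde O(d^{3/2}\sqrt n)$ with $m$ growing linearly in the number of actions. Li et al. (2024) study a variant that acts on random linear combinations of the models.

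The closest work is that of Janz, Akhavan and Szepesvári (2026), described above. Hwang and Oh (2026) reduce the ensemble size further, also by way of optimism. The upper bound of Janz, Akhavan and Szepesvári holds with high probability and for arbitrary action sets, while ours hold in expectation and on the ball. We borrow their observation that, along a fixed direction, the accumulated perturbations behave like a time-changed Brownian motion. We pass from fixed to all directions by covering, as in both papers of Janz and coauthors.

Curvature was used by Rusmevichientong and Tsitsiklis (2010) to analyse forced exploration, and by Abeille, Janz and Pike-Burke (2025) to prove $\widetilde O(d\sqrt n)$ regret for Thompson sampling without inflation. Ben Yahmed et al. (2026) and Güçlü, Bose and Birge (2026) develop the latter approach. Ben Yahmed et al. bound the time for which LinUCB leaves an eigenvalue small by means of a potential with a finite budget. Our Proposition 6 has that form, but a different mechanism. The minimax regret on ellipsoids was determined by Zhang, Hadiji and Combes (2025).

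## 3 Problem setting, notation and basic definitions

Let $d\ge3$, and let the action set be the closed Euclidean unit ball of $\mathbb R^d$. The unknown parameter $\theta_\star$ has norm $S\in(0,1]$, also unknown. In round $t$, the learner selects an action $X_t$ and observes $Y_t=\langle X_t,\theta_\star\rangle+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. The regret is
$$R_n=\sum_{t=1}^n r_t\quad\text{for}\quad r_t=S-\langle X_t,\theta_\star\rangle .$$

**Design matrices.** We set $V_t=I+\sum_{s\le t}X_sX_s^\top$. Its eigenvalues are listed in increasing order, $\lambda_1(V_t)\le\dots\le\lambda_d(V_t)$. Each is nondecreasing in $t$ and lies in $[1,t+1]$.

**Vectors and matrices.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $B\succeq0$, we let $\|M\|_B^2=\operatorname{tr}(M^\top BM)$. The all-ones vector of $\mathbb R^m$ is $\mathbf 1$.

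**Probabilistic formalism.** The $\sigma$-algebra $\mathcal F_t$ is generated by all random variables drawn by the end of round $t$. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal F_t$.

**Asymptotic notation.** We write $f\lesssim g$ if $f\le C\ell^{C}g$ for a universal constant $C$, where $\ell$ is defined in Assumption 1 below.

## 4 Matching regret bounds for ensemble sampling

### 4.1 Ensemble sampling: definition and assumptions

The algorithm draws independent vectors $b_0^1,\dots,b_0^m\sim\mathcal N(0,I)$ and maintains the models $\theta_t^j=V_t^{-1}b_t^j$. In round $t$, it draws $J_t$ uniformly from $\{1,\dots,m\}$ and plays the action that is optimal for that model,
$$X_t=\theta_{t-1}^{J_t}/\|\theta_{t-1}^{J_t}\| .$$
The denominator is almost surely nonzero. The algorithm then updates every model by
$$b_t^j=b_{t-1}^j+X_t(Y_t+\xi_t^j)+\rho_t\nu_t^j ,$$
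where $\xi_t^j\sim\mathcal N(0,1)$ and $\nu_t^j\sim\mathcal N(0,I)$ are drawn independently.

The *jitter* $\rho_1\ge\rho_2\ge\dots\ge0$ is deterministic, with $\sum_t\rho_t^2\le1$. For $\rho\equiv0$, this is the algorithm of Lu and Van Roy (2017) with a standard Gaussian prior and no inflation.

**Assumption 1.** We have $4\le m\le3d$, and one of the following holds.

- **(A)** $\rho_n>0$. In this case, $\ell=\log(nd/\rho_n)$.
- **(B)** $\rho\equiv0$ and $m\ge d+3$. In this case, $\ell=\big(1+\frac{d}{m-d-2}\big)\log(nd)$.

### 4.2 Main result and discussion

**Theorem 1.** *Under Assumption 1, for every $n\ge1$ and every $\theta_\star$ of norm $S\in(0,1]$,*
$$\min\Big\{d^{3/2}\sqrt{\frac nm},\ \frac{nS}{d}\Big\}\ \lesssim\ \mathbb ER_n\ \lesssim\ d^{3/2}\sqrt{\frac nm}+\min\Big\{\frac{d^3}{S},\ nS\Big\}.$$
*In particular, both sides are of order $d^{3/2}\sqrt{n/m}$ once $n\ge d^5/S^2$.*

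**Corollary 2.** *There is a universal constant $C$ for which the following hold.*

1. *Let $m=4$ and $\rho_t=t^{-c}/2$ with $c\ge1$. Then $\mathbb ER_n\le C(c\log(nd))^C\,d^{3/2}\sqrt n$ for all $n$ and $\theta_\star$.*
2. *Let $m=2d$ and $\rho\equiv0$. Then $\mathbb ER_n\le C(\log(nd))^C\,d\sqrt n$ for all $n\ge d^4/S^2$.*
3. *Let $\rho\equiv0$. If $m=d+3$, then $\mathbb ER_n\le C(d\log(nd))^C\sqrt n$ for all $n$. If $m<d$, the regret is almost surely linear.*

*Proof.* The upper bounds follow from Theorem 1, since $\min\{d^3/S,nS\}\le d^{3/2}\sqrt n$. For the last claim, induction shows that without jitter, every action lies in the span of $b_0^1,\dots,b_0^m$. When $m<d$, this span almost surely does not contain $\theta_\star$. ∎

**On the lower bound for small ensembles.** The invariant subspace in this proof is the obstruction behind the linear regret found by Janz, Akhavan and Szepesvári (2026). It shows that the jitter cannot be dropped when $m<d$. Theorem 1 shows that once the invariance is broken, the price of a small ensemble is a factor of $\sqrt{d/m}$.

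**On the role of the action set.** A horizon-free ensemble requires some assumption on the actions. Take the action set $\{0,e_1\}$ and $\theta_\star=e_1$. With a probability bounded below in terms of $m$ alone, all models have a negative first coordinate at all times, and then $R_n=n$. Our results do extend to centred ellipsoids, by running the algorithm in coordinates in which the ellipsoid is the ball.

**Limitation of optimism-based proofs.** The analyses of Janz and coauthors show that, in every direction, some model is perturbed by a sizeable amount. For $m<d$ this is false in every round, because some direction is orthogonal to all the perturbations.

**Our proof techniques.** The following heuristic guides the proof. Let $u$ be an eigenvector of $V_\tau$ with a small eigenvalue $w$. Let $\alpha_t=u^\top(V_t-V_\tau)u$ be the information gathered along $u$ since time $\tau$. Gathering it perturbs each $\langle u,b^j\rangle$ by about $\sqrt{\alpha_t}$, and so spreads the models along $u$ by about $\sqrt{\alpha_t}/w$. Curvature passes this spread to the actions, which gives
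$$\alpha_{t+1}-\alpha_t\approx\alpha_t/(wS)^2 .$$
Exploration therefore grows geometrically, from however small a seed.

Two things could interrupt this growth. First, the perturbations could cancel. The differences between models follow a Gaussian walk in $\mathbb R^{m-1}$, which is transient when $m\ge4$, so this is unlikely. Second, learning in other directions could interfere. We charge such interference to a cost whose total is only $\widetilde O(d)$.

**Comparison with forced exploration.** The jitter only supplies the seed, which is why it enters the bounds through $\log(1/\rho_n)$. The exploration itself is produced by the usual reward perturbations $\xi_t^j$.

## 5 Proof of main result

From here on, we multiply $\ell$ by a large universal constant $C_\star$, which affects only the constants hidden by $\lesssim$. We put $N=e^\ell$. Then $N$ exceeds each of the fixed polynomials in $n,d,m,\ell$ that arise below, and in case (A) those in $1/\rho_n$ as well.

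Let $\Theta_t$ and $\nu_t$ be the $d\times m$ matrices with columns $\theta_t^j$ and $\nu_t^j$, and let $\xi_t=(\xi_t^j)_j$. A bar denotes an average over $j$. Put $q=m-1$, and let the columns of $O\in\mathbb R^{m\times q}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$E_t=\Theta_t-\theta_\star\mathbf 1^\top,\qquad D_t=E_tO=\Theta_tO,\qquad M_t=V_tE_t,\qquad G_t=V_tD_t .$$
Thus $E_t$ holds the errors of the models and $D_t$ their disagreements. The matrix $G_0$ has independent standard Gaussian entries, and
$$M_t-M_{t-1}=X_t(\varepsilon_t\mathbf 1+\xi_t)^\top+\rho_t\nu_t,\qquad G_t-G_{t-1}=X_t\xi_t^\top O+\rho_t\nu_tO. \tag{1}$$

Let $\zeta_t^j=b_0^j+\sum_{s\le t}\rho_s\nu_s^j$. Let $\mathcal E_t$ be the event that
$$\|\theta_t^j-\theta_\star\|_{V_t}\le\beta\quad\text{and}\quad\|\zeta_t^j\|\le\beta\quad\text{for all }j,$$
and put $\mathcal E=\bigcap_{t\le n}\mathcal E_t$. The $j$th column of $M_t$ is $\zeta_t^j-\theta_\star+\sum_{s\le t}X_s(\varepsilon_s+\xi_s^j)$. Hence Lemma 9, Gaussian concentration and a union bound give $\mathbb P(\mathcal E^c)\le N^{-8}$ for $\beta=C_0\sqrt{d\ell}$, where $C_0\ge1$ is universal and does not depend on $C_\star$. On $\mathcal E_t$,
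$$\max_j\|\theta_t^j\|\le L_t:=S+\frac{\beta}{\sqrt{\lambda_1(V_t)}}\quad\text{and}\quad\|G_t\|\le\Gamma:=\beta\sqrt{m(n+1)}\le N. \tag{2}$$
Note that $L_t$ is nonincreasing in $t$.

### 5.1 Regret decomposition & the cost of learning

We use curvature in the two ways identified by Abeille, Janz and Pike-Burke (2025). First, regret is quadratic in the error. The point $SX_{t+1}$ is the closest point to $\theta_t^{J_{t+1}}$ on the sphere of radius $S$. So $\|SX_{t+1}-\theta_\star\|\le2\|\theta_t^{J_{t+1}}-\theta_\star\|$, and
$$r_{t+1}=\frac{\|SX_{t+1}-\theta_\star\|^2}{2S},\qquad \mathbb E_tr_{t+1}\le\frac2S\Big(\|\bar\theta_t-\theta_\star\|^2+\frac{\|D_t\|^2}{m}\Big). \tag{3}$$
Second, disagreement produces exploration. If $\max_j\|\theta_t^j\|\le L$, then
$$\mathbb E_t[X_{t+1}X_{t+1}^\top]\succeq\frac{\Theta_t\Theta_t^\top}{mL^2}\succeq\frac{D_tD_t^\top}{mL^2}. \tag{4}$$

We define the *cost* of round $t$ as
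$$c_t=\frac1m\|E_{t-1}^\top X_t\|^2+\|X_t\|_{V_t^{-1}}^2+d\rho_t^2 .$$
The total cost is small, and the models change little over an interval of small cost.

**Lemma 3.** *We have $\mathbb E\sum_{t\le n}c_t\lesssim d$. Moreover, for any fixed $\tau$ and any stopping time $\sigma$ with values in $[\tau,n]$,*
$$\mathbb E_\tau\Big[\|E_\sigma\|_{V_\sigma-V_\tau}^2+\|E_\sigma-E_\tau\|_{V_\tau}^2\Big]\le8m\,\mathbb E_\tau\sum_{t=\tau+1}^{\sigma}c_t .$$

The proof is in Appendix B.

### 5.2 Disagreement in the least explored directions

To obtain the right dependence on $m$, we follow up to $k_0$ directions at once. Put
$$k_0=\max\Big\{1,\Big\lfloor\frac{m-4}{7\ell}\Big\rfloor\Big\},\qquad a=N^{-21},\qquad K=33\ell,\qquad\eta=\frac1{88K}.$$
Then $m\lesssim k_0\le\min\{d,q\}$. Also, $[a,n+1]$ is covered by at most $K-1$ intervals of the form $[s,2s)$ with $s\ge a$.

Fix $k\le k_0$ and $\tau\le n$. Let the columns of $U\in\mathbb R^{d\times k}$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $V_\tau$, chosen as a measurable function of $V_\tau$. For $t\ge\tau$, let
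$$A_t=aI+U^\top(V_t-V_\tau)U .$$
We call $\tau$ *seeded* if $\|G_\tau^\top Uv\|\ge N^{-10}$ for all unit vectors $v\in\mathbb R^k$.

**Lemma 4.** *The time $\tau$ is seeded with probability at least $1-2N^{-8}$.*

**Lemma 5.** *If $\tau$ is seeded, then with $\mathbb P_\tau$-probability at least $7/8$, every $t\in[\tau,n]$ with $\|G_t\|\le N$ satisfies*
$$U^\top G_tG_t^\top U\succeq\eta^2qA_t. \tag{5}$$

Both lemmas are proved in Appendix C. Lemma 4 is the only step at which cases (A) and (B) differ.

### 5.3 The growth of the design matrices

The next result is the core of the argument. It bounds the time for which an eigenvalue can stay small.

**Proposition 6.** *For all $k\le k_0$ and $w,L>0$,*
$$\sum_{\tau=0}^{n-1}\mathbb P\big(\lambda_k(V_\tau)\le w,\ L_\tau\le L\big)\lesssim\frac{d\,w^2L^2}{k}+dm .$$

*Proof.* Put
$$\kappa=\frac{\eta^2qk}{4K},\qquad\gamma=\frac1{2m}\min\Big\{\frac{\kappa}{4w^2L^2},1\Big\},\qquad T=\Big\lceil\frac{176k\ell}{\gamma}\Big\rceil .$$
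Since $\kappa\gtrsim mk$, we have $T\lesssim w^2L^2+mk$.

Fix $\tau\le n-T$. We work on the $\mathcal F_\tau$-measurable event that $\tau$ is seeded, $\lambda_k(V_\tau)\le w$ and $L_\tau\le L$. Let $\sigma$ be the first $t\ge\tau$ at which one of the following happens:

- $\mathcal E_t$ fails;
- (5) fails;
- $\|E_t\|_{V_t-V_\tau}^2>\kappa$;
- $t=\tau+T$.

*Step 1: the models disagree before time $\sigma$.* Let $\tau\le t<\sigma$. Write $A=A_t$, $\Delta=V_t-V_\tau$ and $\Lambda=U^\top V_\tau U\preceq wI$. Since $\Lambda U^\top=U^\top V_\tau$, we have $\Lambda U^\top D_t=U^\top G_t-U^\top\Delta D_t$. Hence
$$A^{-1/2}U^\top D_t=F(Z_1-Z_2),$$
where
$$F=A^{-1/2}\Lambda^{-1}A^{1/2},\qquad Z_1=A^{-1/2}U^\top G_t,\qquad Z_2=A^{-1/2}U^\top\Delta D_t .$$
By (5), $Z_1Z_1^\top\succeq\eta^2qI$. The operator norm of $A^{-1/2}U^\top\Delta^{1/2}$ is at most one, so
$$\|Z_2\|^2\le\|D_t\|_\Delta^2\le\|E_t\|_\Delta^2\le\kappa .$$

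We next show that $F$ has many large singular values. The spectrum of $A$ lies in $[a,n+1]$, so some interval $[s,2s)$ contains $p\ge k/K$ of its eigenvalues. For $x$ in the span of the corresponding eigenvectors,
$$2s\|x\|\,\|Fx\|\ge\langle Ax,Fx\rangle=\|A^{1/2}x\|_{\Lambda^{-1}}^2\ge s\|x\|^2/w .$$
By the min-max theorem, $F$ has $p$ singular values of size at least $1/(2w)$. That is, $F^\top F\succeq\Pi/(4w^2)$ for an orthogonal projection $\Pi$ of rank $p$. Since $\|\Pi Z_1\|^2\ge\eta^2qp\ge4\kappa$, we obtain
$$\|A^{-1/2}U^\top D_t\|\ge\frac{\|\Pi Z_1\|-\|Z_2\|}{2w}\ge\frac{\sqrt\kappa}{2w}. \tag{6}$$

*Step 2: $\det A_t$ grows geometrically.* For $\tau\le t<\sigma$, let $y=\|U^\top X_{t+1}\|_{A_t^{-1}}^2$. By (2), (4) and (6), $\mathbb E_ty\ge\kappa/(4mw^2L^2)$.

Given $\mathcal F_t$, the variable $y$ is a function of the uniform index $J_{t+1}$. So either $y\le1$ surely, or $y>1$ with probability at least $1/m$. In both cases,
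$$\mathbb E_t\log\frac{\det A_{t+1}}{\det A_t}=\mathbb E_t\log(1+y)\ge\tfrac12\mathbb E_t\min\{y,1\}\ge\gamma .$$
The total increase in $\log\det A_t$ is at most $k\log((n+1)/a)\le22k\ell$. Therefore $\gamma\,\mathbb E_\tau[\sigma-\tau]\le22k\ell$, and so $\mathbb P_\tau(\sigma=\tau+T)\le1/8$.

*Step 3: interrupting the growth is costly.* By (2) and Lemma 5, the conditional probability that $\mathcal E$ holds and (5) fails at $\sigma$ is at most $1/8$. Combining this with Step 2, and then using Markov's inequality and Lemma 3,
$$\frac34\le\mathbb P_\tau(\mathcal E^c)+\mathbb P_\tau\big(\|E_\sigma\|_{V_\sigma-V_\tau}^2>\kappa\big)\le\mathbb P_\tau(\mathcal E^c)+\frac{8m}{\kappa}\,\mathbb E_\tau\sum_{t=\tau+1}^{\tau+T}c_t .$$
Taking expectations and applying Lemma 4 gives
$$\mathbb P\big(\lambda_k(V_\tau)\le w,\ L_\tau\le L\big)\lesssim N^{-8}+\frac1k\,\mathbb E\sum_{t=\tau+1}^{\tau+T}c_t .$$
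We sum this over $\tau\le n-T$, which counts each $c_t$ at most $T$ times. There are at most $T$ remaining terms, and we bound each by one. By Lemma 3, the total is $\lesssim Td/k$, as claimed. ∎

Now define the burn-in time
$$t_0=\inf\{t:\lambda_1(V_t)\ge w_0\}\quad\text{for}\quad w_0=4\beta^2/S^2 .$$
We have $t_0\ge1$. If $t\ge t_0$ and $\mathcal E_t$ holds, then $S/2\le\|\theta_t^j\|\le3S/2$ for all $j$.

**Corollary 7.** *Let $Q_k=\sum_{t_0\le t<n}\lambda_k(V_t)^{-2}$. Then*
$$\mathbb E\min\{t_0,n\}\lesssim d^3/S^2\quad\text{and}\quad\mathbb EQ_k\lesssim dS^2/k\quad\text{for all }k\le k_0 .$$

*Proof.* We group the rounds according to the interval $[w/2,w)$, $w\in\{2,4,8,\dots\}$, that contains the eigenvalue in question. There are $O(\ell)$ groups.

For $t<t_0$ and $k=1$, we have $w\le2w_0$, and thus $L_t\le5\beta/\sqrt w$. By Proposition 6, each group has expected size $\lesssim d\beta^2w_0+dm\lesssim d^3/S^2$.

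For $t\ge t_0$, we have $w\ge w_0\ge d/S^2$ and $L_t\le2S$. Each group therefore contributes $\lesssim dS^2/k+dm/w_0^2\lesssim dS^2/k$ to $\mathbb EQ_k$. ∎

### 5.4 Relating the design matrix to the estimation error

The confidence ellipsoid bounds the squared error by $\beta^2/\lambda_1(V_t)$. This is too crude to give the dependence on $m$, for which we need $\operatorname{tr}V_t^{-1}$ instead. The symmetry of the ball lets us import such a bound, and a converse, from a Bayesian calculation.

Put $\bar d=\lceil d/2\rceil$ and
$$\lambda_\star=\Big(1+\frac1m\Big)\frac d{S^2},\qquad W_t=V_t+(\lambda_\star-1)I,\qquad\mu_t=W_t^{-1}\sum_{s\le t}X_s(Y_s+\bar\xi_s).$$

**Lemma 8.** *Fix $t<n$. With probability at least $1-N^{-2}$, both of the following hold:*

1. $\|\mu_t-\theta_\star\|^2\lesssim\operatorname{tr}V_t^{-1}$;
2. *if $d\ge18\ell$, then* $\|SX_{t+1}-\theta_\star\|^2\gtrsim d/(\lambda_{\bar d}(V_t)+\lambda_\star)$.

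The proof is in Appendix D.

### 5.5 Putting everything together

**The upper bound.** By Corollary 7, the rounds with $t<t_0$ contribute at most $2S\,\mathbb E\min\{t_0,n\}\lesssim d^3/S$. The rounds in which $\mathcal E_t$ or the first part of Lemma 8 fails contribute at most $4SnN^{-2}\le1$. Call the remaining $t<n$ *good*, and note that being good is $\mathcal F_t$-measurable. We bound the two terms of (3) over the good rounds.

For the disagreement term, we use (4) and $\operatorname{rank}D_t\le d$ to get
$$\mathbb E_tc_{t+1}\ge\frac{\mathbb E_t\|D_t^\top X_{t+1}\|^2}{m}\ge\frac{\|D_t^\top D_t\|^2}{4S^2m^2}\ge\frac1{4S^2d}\Big(\frac{\|D_t\|^2}{m}\Big)^2 .$$
By Cauchy–Schwarz, Lemma 3 and $m\le3d$,
$$\mathbb E\sum_{t\text{ good}}\frac{\|D_t\|^2}{m}\lesssim Sd\sqrt n\lesssim Sd^{3/2}\sqrt{n/m}. \tag{7}$$

For the error of the mean, the identity $V_t\bar\theta_t=\bar\zeta_t+W_t\mu_t$ gives
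$$\bar\theta_t-\mu_t=W_t^{-1}\big(\bar\zeta_t+(\lambda_\star-1)\bar\theta_t\big).$$
In a good round, the norm of this vector is at most $(\beta+2S\lambda_\star)/\lambda_1(V_t)$. Hence
$$\|\bar\theta_t-\theta_\star\|^2\lesssim\operatorname{tr}V_t^{-1}+\frac{d^2}{S^2\lambda_1(V_t)^2}\le\sum_{k<k_0}\frac1{\lambda_k(V_t)}+\frac d{\lambda_{k_0}(V_t)}+\frac{d^2}{S^2\lambda_1(V_t)^2}.$$
For $k\le k_0$, Cauchy–Schwarz and Corollary 7 give
$$\mathbb E\sum_{t_0\le t<n}\lambda_k(V_t)^{-1}\le\sqrt{n\,\mathbb EQ_k}\lesssim S\sqrt{nd/k}.$$
Since $m\lesssim k_0\le d$, it follows that
$$\mathbb E\sum_{t\text{ good}}\|\bar\theta_t-\theta_\star\|^2\lesssim S\sqrt{nd}\Big(\sqrt{k_0}+\frac d{\sqrt{k_0}}\Big)+d^3\lesssim Sd^{3/2}\sqrt{n/m}+d^3. \tag{8}$$

Inserting (7) and (8) into (3) yields $\mathbb ER_n\lesssim d^{3/2}\sqrt{n/m}+d^3/S$. Together with $R_n\le2nS$, this proves the upper bound.

**The lower bound.** Zhang, Hadiji and Combes (2025, Theorem 2.1) show that on the unit ball of $\mathbb R^d$ with standard Gaussian noise, every algorithm has expected regret at least
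$$\min\{(d-2)\sqrt n/16,\ nS/4\}$$
at some parameter of norm $S$. Our algorithm is rotation invariant, so its expected regret is the same at all such parameters. This proves the claim when $d<24m\ell$.

Suppose now that $d\ge24m\ell$. We show that the actions stay close to a subspace of dimension at most $d/4$.

Let $h=\lfloor d/(24m\ell)\rfloor$, so that $h\ge1$ and $h\gtrsim d/m$. Define a grid by $\tau_1=1$ and $\tau_{i+1}=\tau_i+\lceil\tau_i/h\rceil$. At most $1+2h\log n\le3h\ell$ grid points lie below $n$. For each of them, take the $m$ models $\theta_{\tau_i}^j$ and eigenvectors for the $k_0$ smallest eigenvalues of $V_{\tau_i}$. Let $\mathcal S$ be the span of all these vectors, so that $\dim\mathcal S\le6mh\ell\le d/4$. Put
$$\Xi=\sum_{t=0}^{n-1}\operatorname{dist}(X_{t+1},\mathcal S)^2 .$$

Consider $t<n$ with $2t_0\le\tau_i\le t<\tau_{i+1}$. By monotonicity of the eigenvalues, $Q_{k_0}\ge\tau_i/(2\lambda_{k_0}(V_{\tau_i})^2)$. So on $\mathcal E$, writing $j=J_{t+1}$,
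$$\operatorname{dist}(X_{t+1},\mathcal S)^2\le\frac{4\|\theta_t^j-\theta_{\tau_i}^j\|_{V_{\tau_i}}^2}{S^2\lambda_{k_0}(V_{\tau_i})}\le\frac{4\sqrt{2Q_{k_0}}}{S^2}\cdot\frac{\|\theta_t^j-\theta_{\tau_i}^j\|_{V_{\tau_i}}^2}{\sqrt{\tau_i}} .$$
Every other $t<n$ satisfies $t<4t_0$. Thus, on $\mathcal E$,
$$\Xi\le4\min\{t_0,n\}+\frac{4\sqrt{2Q_{k_0}}}{S^2}\,\Psi,\qquad\Psi=\sum_i\frac1{\sqrt{\tau_i}}\sum_{\tau_i\le t<\min\{\tau_{i+1},n\}}\big\|\theta_t^{J_{t+1}}-\theta_{\tau_i}^{J_{t+1}}\big\|_{V_{\tau_i}}^2 .$$

We average over $J_{t+1}$ and apply Lemma 3 to each summand. Since $\lceil\tau_i/h\rceil/\sqrt{\tau_i}\le\sqrt n/h+1$, this gives
$$\mathbb E\Psi\le8\Big(\frac{\sqrt n}h+1\Big)\mathbb E\sum_{t\le n}c_t\lesssim m\sqrt n+d .$$
Now apply Markov's inequality to each of $\min\{t_0,n\}$, $Q_{k_0}$ and $\Psi$. With probability at least $3/4$,
$$\Xi\lesssim\frac{d^3}{S^2}+\frac{\sqrt{nmd}}{S}.$$

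The compression of $V_n-I$ to $\mathcal S^\perp$ has trace $\Xi$. By interlacing, at least $d/4$ of its eigenvalues are no smaller than $\lambda_{\bar d}(V_n)-1$. Hence $\lambda_{\bar d}(V_n)\le1+4\Xi/d$. Combining this with (3) and the second part of Lemma 8, we find that for each $t<n$, with probability at least $1/2$,
$$r_{t+1}\gtrsim\frac{d/S}{d^2/S^2+\sqrt{nm/d}/S}\gtrsim\min\Big\{\frac Sd,\ \frac{d^{3/2}}{\sqrt{nm}}\Big\}.$$
Taking expectations and summing over $t$ completes the proof of Theorem 1. ∎

**Remark.** The upper bound uses Gaussianity of the rewards only in Lemma 8. For independent, centred, 1-subgaussian noise, we can instead use that $r_{t+1}\le2\beta^2/(S\lambda_1(V_t))$ on $\mathcal E_t$. Corollary 7 then gives $\mathbb ER_n\lesssim d^{3/2}\sqrt n$, so four models suffice for such noise too.

## 6 Conclusion

On the ball, the ensemble size need not depend on the horizon. With a polynomially small jitter, it need not depend on the dimension either. Ensembles smaller than $d$ lose a factor of $\sqrt{d/m}$ in regret, up to logarithms, and this loss is unavoidable for the algorithm.

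We have not optimised the logarithmic factors or the burn-in. We do not know whether three jittered models suffice, nor which of $d,\dots,d+3$ is the critical size without jitter. Our proof also uses that the action is a multiple of a linear image of the model. Extending it to the general smooth and strongly convex sets of Abeille, Janz and Pike-Burke (2025) remains open.

## Appendix A: Some standard results

**Lemma 9** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1). *Suppose that each $z_t$ is $R$-subgaussian given $X_t$ and the past. Then with probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s\le t}X_sz_s\Big\|_{V_t^{-1}}^2\le R^2\big(\log\det V_t+2\log(1/\delta)\big).$$

**Lemma 10** (see Rudelson and Vershynin, 2009, Proposition 2.1). *For $\delta\in(0,1]$, the unit sphere of $\mathbb R^k$ has a $\delta$-net of size at most $\min\{(3/\delta)^k,\ 2k(3/\delta)^{k-1}\}$.*

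The last result is a quantitative form of the transience of Brownian motion.

**Lemma 11.** *Let $q\ge3$, and let $(x_t)$ be a process in $\mathbb R^q$ started at a fixed $x_0$. Suppose its increments are conditionally $\mathcal N(0,u_tI)$ for predictable $u_t\ge0$, and put $\alpha_t=\sum_{i\le t}u_i$. Then for all $s\ge0$ and $R>0$,*
$$\mathbb P\big(\exists t:\ \alpha_t\ge s,\ \|x_t\|\le R\big)\le\bigg(\frac{R}{\max\{\|x_0\|,\sqrt{qs}/3\}}\bigg)^{q-2}.$$

*Proof.* Let $Z\sim\mathcal N(0,I_q)$. By Newton's theorem on spherical averages of $\|\cdot\|^{2-q}$,
$$f(x,u):=\mathbb E\|x+\sqrt uZ\|^{2-q}=\mathbb E\max\{\|x\|,\sqrt u\|Z\|\}^{2-q},$$
which is nonincreasing in $u$.

The conditional mean of $f(x_t,(s-\alpha_t)_+)$ is $f(x_{t-1},u_t+(s-\alpha_t)_+)$, and $u_t+(s-\alpha_t)_+\ge(s-\alpha_{t-1})_+$. So $f(x_t,(s-\alpha_t)_+)$ is a nonnegative supermartingale. On the event in question, it reaches $R^{2-q}$.

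Its initial value is at most both $\|x_0\|^{2-q}$ and $s^{1-q/2}\mathbb E\|Z\|^{2-q}$. Here $\mathbb E\|Z\|^{2-q}=2^{-z}/z!$ for $z=(q-2)/2$, with $z!$ defined by the gamma function. Since $z!\ge(z/e)^z$ and $z\ge q/6$, this moment is at most $(3/\sqrt q)^{q-2}$. Ville's inequality gives the result. ∎

## Appendix B: Proof of the cost lemma (Lemma 3)

The recursion used here goes back to Lai and Wei (1982). For $P\in\mathbb R^{d\times m}$, the Sherman–Morrison formula gives
$$e_t(P):=\|P\|_{V_{t-1}^{-1}}^2-\|P\|_{V_t^{-1}}^2=\frac{\|P^\top V_{t-1}^{-1}X_t\|^2}{1+\|X_t\|_{V_{t-1}^{-1}}^2}.$$
In particular, $\frac12\|E_{t-1}^\top X_t\|^2\le e_t(M_{t-1})\le\|E_{t-1}^\top X_t\|^2$.

Put $\iota_t=\|X_t\|_{V_t^{-1}}^2+d\rho_t^2$. Given $\mathcal F_{t-1}$ and $J_t$, the increment of $M_t$ in (1) is centred, and its squared $V_t^{-1}$-norm has mean at most $2m\iota_t$. Let $P_t$ be either $M_t$ or $H_t:=M_t-M_\tau$. By optional stopping,
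$$\mathbb E_\tau\Big[\|P_\sigma\|_{V_\sigma^{-1}}^2+\sum_{t=\tau+1}^\sigma e_t(P_{t-1})\Big]\le\|P_\tau\|_{V_\tau^{-1}}^2+2m\,\mathbb E_\tau\sum_{t=\tau+1}^\sigma\iota_t. \tag{9}$$

For the first claim, take $P=M$, $\tau=0$ and $\sigma=n$ in (9). It remains to note that $\mathbb E\|M_0\|^2\le2md$ and $\sum_{t\le n}\iota_t\le\log\det V_n+d\lesssim d$.

For the second claim, put $\Delta=V_\sigma-V_\tau$ and decompose
$$E_\sigma=V_\sigma^{-1}M_\tau+V_\sigma^{-1}H_\sigma,\qquad E_\sigma-E_\tau=(V_\sigma^{-1}-V_\tau^{-1})M_\tau+V_\sigma^{-1}H_\sigma .$$
Expanding the products shows that
$$V_\sigma^{-1}\Delta V_\sigma^{-1}+(V_\sigma^{-1}-V_\tau^{-1})V_\tau(V_\sigma^{-1}-V_\tau^{-1})=V_\tau^{-1}-V_\sigma^{-1}.$$
Therefore, with sums running over $\tau<t\le\sigma$,
$$\begin{aligned}\|E_\sigma\|_\Delta^2+\|E_\sigma-E_\tau\|_{V_\tau}^2&\le2\sum_te_t(M_\tau)+2\|H_\sigma\|_{V_\sigma^{-1}}^2\\&\le4\sum_te_t(M_{t-1})+4\Big(\sum_te_t(H_{t-1})+\|H_\sigma\|_{V_\sigma^{-1}}^2\Big),\end{aligned}$$
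where the second line uses $M_\tau=M_{t-1}-H_{t-1}$. Now apply (9) with $P=H$, for which $H_\tau=0$. The conditional mean of the right-hand side is at most
$$\mathbb E_\tau\sum_t\big(4\|E_{t-1}^\top X_t\|^2+8m\iota_t\big)\le8m\,\mathbb E_\tau\sum_tc_t .\qquad∎$$

## Appendix C: Proofs of the disagreement lemmas (Lemmas 4 and 5)

Fix a unit vector $u\in\mathbb R^d$. By (1), given $\mathcal F_{t-1}$ and $J_t$, the increment of $G_t^\top u$ is $\mathcal N\big(0,(\langle u,X_t\rangle^2+\rho_t^2)I_q\big)$. So Lemma 11 applies to this process. It also applies from time $\tau$ onwards, conditionally on $\mathcal F_\tau$, when $u$ is $\mathcal F_\tau$-measurable.

*Proof of Lemma 4.* Put $x=N^{-10}$.

In case (A), we use a standard estimate from smoothed analysis (see Sankar, Spielman and Teng, 2006). Condition on everything drawn by the end of round $\tau$ except $\nu_\tau$. This determines $U$, and $U^\top G_\tau$ is then a fixed matrix plus $\rho_\tau$ times a standard Gaussian $k\times q$ matrix. For $\tau=0$, the same holds without conditioning, with $\rho_0=1$.

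If $\tau$ is not seeded, some row of $U^\top G_\tau$ lies within $x\sqrt k$ of the span of the other rows. That span is a proper subspace of $\mathbb R^q$, so for each row this has probability at most $x\sqrt k/\rho_\tau$. The total is at most $d^{3/2}x/\rho_n\le N^{-8}$.

In case (B), put $g=m-d-2\ge1$. View $G_0^\top u$ as a first increment, of variance one, from the origin. Lemma 11 with $s=1$ gives
$$\mathbb P(\|G_\tau^\top u\|\le2x)\le(4x)^{m-3}.$$
If $\mathcal E$ holds and $\tau$ is not seeded, then by (2), $\|G_\tau^\top u\|\le2x$ for some $u$ in a fixed $(x/\Gamma)$-net of the unit sphere of $\mathbb R^d$. By Lemma 10, this has probability at most
$$2d\,(3\Gamma/x)^{d-1}(4x)^{m-3}\le(24\Gamma)^d(4x)^g .$$

Recall that $\ell=C_\star(1+d/g)\log(nd)$. Thus $\Gamma\le4C_0\sqrt{C_\star}\,nd^2$, and so $24\Gamma\le(nd)^{C_\star}$ for large $C_\star$. It follows that $(24\Gamma)^{d/g}\le N$, and the last display is at most $(4Nx)^g\le N^{-8}$. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

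*Proof of Lemma 5.* Fix a unit vector $v\in\mathbb R^k$, and put
$$x_t=G_t^\top Uv,\qquad\alpha_t=\sum_{i=\tau+1}^t\big(\langle Uv,X_i\rangle^2+\rho_i^2\big)\le n+1 .$$
Then $\|v\|_{A_t}^2\le a+\alpha_t$. Since $\tau$ is seeded, $\|x_\tau\|^2\ge N^{-20}\ge qa$.

Suppose that $\|x_t\|\le2\eta\sqrt q\,\|v\|_{A_t}$ for some $t\in[\tau,n]$. There are two possibilities.

- If $\alpha_t<a$, then $\|x_t\|\le2\eta\sqrt{2qa}$.
- Otherwise, $\alpha_t$ lies in one of at most $K-1$ intervals $[s,2s)$ with $s\ge a$, and $\|x_t\|\le2\eta\sqrt{3qs}$.

By Lemma 11, each of these at most $K$ events has conditional probability at most $(11\eta)^{q-2}=(8K)^{-(q-2)}$. So, outside an event of conditional probability $8^{-(q-2)}$,
$$\|G_t^\top Uv\|\ge2\eta\sqrt q\,\|v\|_{A_t}\quad\text{for all }t\in[\tau,n]. \tag{10}$$
For $k=1$, this proves the lemma, since $q\ge3$.

For $k\ge2$, we have $k\le(q-3)/(7\ell)$. By Lemma 10, the unit sphere of $\mathbb R^k$ has an $N^{-13}$-net of size at most $N^{14k}\le8^{q-3}$. With conditional probability at least $7/8$, (10) holds at every point of this net.

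When $\|G_t\|\le N$, both sides of (10) are $N$-Lipschitz in $v$. Hence every unit vector $v$ satisfies
$$\|G_t^\top Uv\|\ge2\eta\sqrt q\,\|v\|_{A_t}-2N^{-12}\ge\eta\sqrt q\,\|v\|_{A_t},$$
where the last step uses $\eta\|v\|_{A_t}\ge\eta\sqrt a\ge2N^{-12}$. This is (5). ∎

## Appendix D: Proof of the estimation bounds (Lemma 8)

We prove the bounds under a Gaussian prior, a device also used in the lower bound of Rusmevichientong and Tsitsiklis (2010), and then transfer them to $\theta_\star$. The number $S$ is held fixed throughout.

Put $\bar Y_s=Y_s+\bar\xi_s$. Let $\mathcal H$ be generated by $(b_0^j)_j$, by $(J_s,O^\top\xi_s,\nu_s,\bar Y_s)_{s\le t}$, and by $J_{t+1}$. Since $Y_s\mathbf 1+\xi_s=\bar Y_s\mathbf 1+OO^\top\xi_s$, the algorithm depends on the rewards only through the $\bar Y_s$. In particular, $V_t$, $\mu_t$ and $X_{t+1}$ are $\mathcal H$-measurable.

The noise $\varepsilon_s+\bar\xi_s$ in $\bar Y_s$ is $\mathcal N(0,1+1/m)$, and is independent of the past and of $(J_s,O^\top\xi_s,\nu_s)$. So if the parameter $\theta$ is drawn from $\mathcal N(0,(S^2/d)I)$, its law given $\mathcal H$ is $\mathcal N(\mu_t,\Sigma)$, where
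$$\Sigma=(1+1/m)W_t^{-1}\preceq2V_t^{-1}.$$

Put $\omega=e^{-3}\bar d/(\lambda_{\bar d}(V_t)+\lambda_\star)$. For $\theta\in\mathbb R^d$, let $B_\theta\in\mathcal H$ be the event that
$$\|\mu_t-\theta\|^2>72\ell\operatorname{tr}V_t^{-1},\quad\text{or that}\quad d\ge18\ell\ \text{ and }\ \|SX_{t+1}-\theta\|^2<\omega .$$

*The Bayesian bound.* For $Z\sim\mathcal N(0,\Sigma)$, Jensen's inequality gives $\mathbb E\exp(\|Z\|^2/(4\operatorname{tr}\Sigma))\le\sqrt2$. The first alternative therefore has posterior probability at most $\sqrt2N^{-9}$.

For the second, note that $\Sigma$ has $\bar d$ eigenvalues of size at least $1/(\lambda_{\bar d}(V_t)+\lambda_\star)$. By Anderson's inequality and a Chernoff bound, when $d\ge18\ell$ its posterior probability is at most
$$\mathbb P(\chi_{\bar d}^2\le e^{-3}\bar d)\le e^{-\bar d}\le N^{-9}.$$
Write $\mathbb P^\theta$ for the law under parameter $\theta$. We have shown that the prior mean of $\mathbb P^\theta(B_\theta)$ is at most $N^{-8}$.

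*The transfer.* The $\chi_d$ density is bounded below by a universal constant on $[\sqrt d-\frac12,\sqrt d]$. So the shell $\{S(1-N^{-4})\le\|\theta\|\le S\}$ has prior mass at least $N^{-5}$, and it contains a point $\theta'$ with $\mathbb P^{\theta'}(B_{\theta'})\le N^{-3}$.

Rotating $\theta$, the $b_0^j$ and the $\nu_s^j$ together rotates all actions and models, and leaves the rewards unchanged. Hence $\mathbb P^\theta(B_\theta)$ depends only on $\|\theta\|$. We may therefore take $\theta'$ to be a positive multiple of $\theta_\star$, so that $\|\theta'-\theta_\star\|\le SN^{-4}$.

On $\mathcal H$, the relative entropy between $\mathbb P^{\theta'}$ and $\mathbb P^{\theta_\star}$ is at most $nN^{-8}/2$. By Pinsker's inequality,
$$\mathbb P^{\theta_\star}(B_{\theta'})\le2N^{-3}\le N^{-2}.$$

Finally, $\|\theta'-\theta_\star\|^2\le\min\{\operatorname{tr}V_t^{-1},\ \omega/4\}$, because $\operatorname{tr}V_t^{-1}\ge1/(n+1)$ and $\omega\ge S^2/(41(n+3))$. Outside $B_{\theta'}$, both claims now follow from the triangle inequality. ∎
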